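# The Value of Data Reuse in Model-Free Stochastic LQR: Nearly Matching Bounds via Split Bellman Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free methods for the linear quadratic regulator often evaluate each stored transition under many value functions. This paper determines how many samples such reuse saves. Consider a system with $n$ states and $m\le n$ inputs, and a method that evaluates each successor state under at most $r$ quadratic value functions. We show that, for small $\epsilon$, the sample complexity of finding an $\epsilon$-optimal gain is
$$\frac{nm}{\epsilon}\max\Big\{1,\frac nr\Big\},$$
up to a factor $\log 2r$, near every well-conditioned system. The upper bound splits the value function into $r$ low-rank pieces and regresses all of them on the same data. The lower bound allows exact real arithmetic, unlimited memory and adaptively chosen value functions, provided their total number is at most $1/(\epsilon\,\mathrm{poly}(n))$. It rests on a new inequality: $r$ exact quadratic measurements of a Gaussian vector carry Fisher information of trace $\mathcal O(r\log 2r)$, in any dimension.

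## 1. Introduction

The linear quadratic regulator (LQR) is the usual test case for the sample efficiency of reinforcement learning in continuous spaces. After the global convergence results of Fazel et al. (2018), zeroth-order policy gradient methods were improved to $\tilde{\mathcal O}(\epsilon^{-1})$ samples [Moghaddam et al. (2025); Li and Xie (2026)].

A second family of methods obtains the policy update from the Bellman equation. Krauth et al. (2019), Zhou and Lu (2023) and Ju et al. (2025) draw new data for each policy. Song et al. (2025) keep one dataset of independent off-policy transitions for all natural policy gradient (NPG) and Gauss–Newton (GNM) iterations, and attribute their improved complexity to this reuse. Yao and Zhu (2026) analyze single-batch policy iteration in continuous time. These results are upper bounds, and they leave open how much reuse can achieve.

A related question concerns model-based control, which also has rate $\epsilon^{-1}$ [Mania et al. (2019)]. Tu and Recht (2019) showed, on a family of systems, that certainty equivalence attains the optimal order $nm/\epsilon$. They also showed that least-squares temporal difference learning (LSTD) and REINFORCE can lose at least a factor $n$ against their model-based counterparts. That separation concerns two particular algorithms. The algorithm-independent LQR bounds of Simchowitz and Foster (2020) and Lee et al. (2023) do not distinguish the two approaches, and the separation of Sun et al. (2019) is for factored Markov decision processes.

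In this work, we answer both questions for methods that access successor states through Bellman targets. Without reuse, every such method needs $n$ times more samples than a method with full access to the data. Evaluating each transition $r\le n$ times reduces this factor to $n/r$, and no better reduction is possible beyond a logarithm. To our knowledge, neither this tradeoff nor the estimator attaining it was known.

The closest lower bounds come from distributed estimation, where a $b$-bit message about a Gaussian sample has Fisher information of trace $\mathcal O(b)$ [Barnes et al. (2020)]. Bellman targets are real numbers, so counting bits does not apply. Continuity is not enough either, since about $\log_2 n$ adaptive continuous measurements recover any vector to arbitrary precision [Krieg et al. (2024)]. Our argument uses the algebraic degree of the value function.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable. For symmetric $H$, the matrix $[H]_s$ keeps the $s$ largest eigenvalues and sets the others to zero. The unit ball of $\mathbb R^\ell$ has volume $\omega_\ell$. The symbols $\lesssim,\gtrsim$ hide constants that depend only on the parameter $\kappa$ below. They refer to the semidefinite order when applied to matrices. In Theorem 4, Lemma 1 and their proofs, the hidden constants are absolute.

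## 2. Problem Setting and Preliminaries

We consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,I_n),$$
where $\Theta:=[A\;\;B]\in\mathbb R^{n\times d}$ is unknown and $d:=n+m$. The stage cost $x^\top Qx+u^\top Ru$ is known. Let $\mathcal S$ be the set of gains for which $A_K:=A+BK$ is Schur stable. For $K\in\mathcal S$, define
$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=I+A_K\Sigma_KA_K^\top,\qquad E_K:=RK+B^\top P_KA_K .$$
The average cost is $C(K)=\mathrm{Tr}(P_K)$. For the optimal gain $K^*$, write $P^*:=P_{K^*}$, $A_*:=A_{K^*}$ and $G:=R+B^\top P^*B$.

**Assumption 1 (Conditioning).** We have $m\le n$, $Q\succeq I$ and $I\preceq R\preceq\kappa I$. The system belongs to the class $\mathcal C_\kappa$ of stabilizable pairs with $\|\Theta\|\le\kappa$, $\|A^{-1}\|\le\kappa$ and $\|P^*\|\le\kappa$.

The Riccati equation and the identity $(I+BR^{-1}B^\top P^*)A_*=A$ then give $\|K^*\|,\|A_*\|,\|A_*^{-1}\|\lesssim1$.

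We use two consequences of the cost difference lemma of Fazel et al. (2018). For $K\in\mathcal S$,
$$C(K)-C(K^*)=\mathrm{Tr}\big(\Sigma_K(K-K^*)^\top G(K-K^*)\big)\ge\|K-K^*\|_F^2,\tag{1}$$
$$0\preceq P_K-P^*\preceq\sum_{t\ge0}(A_*^t)^\top E_K^\top(R+B^\top P_KB)^{-1}E_KA_*^t\preceq\|E_K\|^2P^*.\tag{2}$$
Both hold for any stabilizable system when $Q,R\succeq I$.

## 3. From Data to Policies via Bellman Targets

Data are collected as in Song et al. (2025), with identity covariances. For $k=1,\dots,N$, we independently draw $z_k=[x_k;u_k]\sim\mathcal N(0,I_d)$ and generate $x_k^+=\Theta z_k+w_k$. For any symmetric $P$,
$$\mathbb E\big[(x^+)^\top Px^+\mid z\big]=z^\top\Theta^\top P\Theta z+\mathrm{Tr}(P).\tag{3}$$
The matrix $\Theta^\top P\Theta$ contains the blocks $B^\top PB$ and $B^\top PA$ needed by NPG and GNM. Hence these updates can be computed from the scalar *targets* $(x^+)^\top Px^+$.

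**Definition 1.** A *Bellman method with reuse $r$* knows $z_1,\dots,z_N$ and a random seed, and performs $T$ sweeps.

- In sweep $t$, it selects a polynomial $V_t:\mathbb R^n\to\mathbb R$ of degree at most two, as any measurable function of all that it has seen.
- It then receives the exact values $V_t(x_k^+)$ for $k\in\mathcal I_t$.
- The sets $\mathcal I_t$ depend only on the $z_k$ and the seed, and each index belongs to at most $r$ of them.

The method returns a gain $\hat K$. It is *$\epsilon$-accurate* on a set of systems if, for each of them, $\hat K\in\mathcal S$ and $C(\hat K)-C(K^*)\le\epsilon$ with probability at least $0.99$.

The definition includes temporal difference learning and Q-learning with uniform replay, fitted value iteration, and NPG or GNM with such a critic.

**Theorem 1 (Value of data reuse).** Under Assumption 1, there are $c_1,c_2,c_3>0$, depending only on $\kappa$, such that the following holds for all $r\ge1$ and $\epsilon\le c_1n^{-11}$.

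(a) There is a Bellman method with reuse $r$ that is $\epsilon$-accurate on $\mathcal C_\kappa$, performs $T\lesssim n\log(2/\epsilon)$ sweeps, and uses
$$N\lesssim\frac{nm}{\epsilon}\max\Big\{1,\frac nr\Big\}.$$

(b) Fix any $\Theta\in\mathcal C_\kappa$. Suppose a Bellman method with reuse $r$ is $\epsilon$-accurate on $\{\Theta':\|\Theta'-\Theta\|_F\le c_3\sqrt\epsilon\}$. If $r=1$ or $T\le c_2/(n^9\epsilon)$, then
$$N\gtrsim\frac{nm}{\epsilon}\max\Big\{1,\frac n{r\log 2r}\Big\}.$$

For small $c_1$, the method in (a) satisfies the restriction on $T$ in (b). The ball in (b) also lies in $\mathcal C_{2\kappa}$, because $K^*$ has value matrix at most $2P^*$ throughout it. So (a), applied with $2\kappa$, and (b) concern the same problem.

The sample complexity therefore has exact order $n^2m/\epsilon$ at $r=1$ and $nm/\epsilon$ for $r\ge n$. In between, the optimal value of $Nr$ is $n^2m/\epsilon$ up to a logarithm. In this range, an additional evaluation of a stored transition is worth about as much as an evaluation of a new one.

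**Remark 1 (Scope).** Some algorithms use the whole matrix $x^+(x^+)^\top$. Examples are a direct LSTD solve and the primal step of Song et al. (2025). In Definition 1 this amounts to $n(n+1)/2$ evaluations, so only the bound $nm/\epsilon$ applies to them. Independent transitions also matter, since along a single trajectory each successor is seen as the next state.

## 4. Split Bellman Estimation

A target has variance of order $n$, so a plain regression based on (3) has variance of order $n/N$ per entry. Splitting $P$ into pieces and adding the resulting regressions changes nothing, because regression is linear in the targets.

The improvement comes from rank. A piece of rank $n/r$ gives a regression matrix of rank $n/r$, and truncating to that rank removes most of the noise. Algorithm 1 truncates each piece before summing.

> **Algorithm 1: Split Bellman regression**
>
> **Input:** $P\succ0$, an integer $r\le n$, and $2M$ transitions.
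>
> 1. Partition $\{1,\dots,n\}$ into $r$ blocks of sizes $1\le s_j\le\lceil n/r\rceil$, with coordinate projections $\Pi_j$.
> 2. For $j=1,\dots,r$, obtain $Y_{jk}=\|\Pi_jP^{1/2}x_k^+\|^2$ for all $k$, and set
> $$\hat H^{(j)}=\frac1{4M}\sum_{k=1}^M(Y_{jk}-Y_{j,M+k})\big(z_kz_k^\top-z_{M+k}z_{M+k}^\top\big).$$
> 3. **Return** $\hat H(P)=\sum_{j=1}^r[\hat H^{(j)}]_{s_j}$.

Step 2 is a second-order Stein moment estimator, as in Li (1992). Its weights depend only on the $z_k$, so the errors-in-variables bias discussed by Song et al. (2025) does not arise.

### 4.1 Estimation Error Analysis

Let $\gamma:=1-\frac1{2(1+\kappa^3)}$.

**Theorem 2.** Under Assumption 1, let $(1-\gamma)I\preceq P\preceq2\kappa I$ be independent of the transitions, and let $M\ge n^5$. Then
$$\mathbb E\,\|\hat H(P)-\Theta^\top P\Theta\|\lesssim\frac n{\sqrt{rM}}.$$

Appendix A.2 contains the proof.

### 4.2 Convergence of the Gauss–Newton Scheme

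Algorithm 2 alternates a GNM update of step size $1/2$ with one evaluation step. This is a form of value iteration, and it needs no stabilizing initial gain.

> **Algorithm 2: Gauss–Newton updates with split regression**
>
> Set $P_0=I$. For $i=0,\dots,i_*$:
>
> 1. Run Algorithm 1 on $2M_i$ unused transitions, and set $H_i=\mathrm{diag}(Q,R)+\hat H(P_i)$. If $H_i\not\succ0$, return $0$.
> 2. Set $K_{i+1}=-H_{i,uu}^{-1}H_{i,ux}$ and $P_{i+1}=[I;K_{i+1}]^\top H_i[I;K_{i+1}]$.
>
> **Return** $\hat K=K_{i_*+1}$.

**Theorem 3.** Let $r\le n$ and $\epsilon\le n^{-8}$, and let $c$ be a sufficiently large constant depending on $\kappa$. Let $i_*$ be the smallest integer with $\gamma^{2i_*}\le\epsilon/(cm)$, and set
$$M_i=\lceil c\,n^2r^{-1}\gamma^{-i_*-i}\rceil .$$
Then Algorithm 2 is $\epsilon$-accurate on $\mathcal C_\kappa$. It has reuse $r$, performs $T\lesssim r\log(2/\epsilon)$ sweeps, and uses $N\lesssim n^2m/(r\epsilon)$ transitions.

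Appendix A.3 contains the proof. Theorem 1(a) follows by using $\min\{r,n\}$ pieces.

## 5. Limits of Data Reuse

Call a method *regular* if its polynomials range over a finite set and each answer is perturbed by independent $\mathcal N(0,\sigma^2)$ noise, for some $\sigma>0$. The next bound depends on neither $\sigma$ nor the size of the set. This is what allows us to treat exact methods by approximation.

**Theorem 4 (Information in quadratic targets).** Let $x_k^+=\mu_k+w_k$, with fixed $\mu_k$ and independent $w_k\sim\mathcal N(0,I_n)$. Consider a deterministic regular method with fixed index sets and reuse $r\le n$. Let $\bar w_k$ be the conditional mean of $w_k$ given all answers. If $r=1$ or $N\ge n^9T$, then for all weights $\rho_k\ge0$,
$$\sum_{k=1}^N\rho_k\,\mathbb E\|\bar w_k\|^2\lesssim r\log(2r)\Big(N\sum_{k=1}^N\rho_k^2\Big)^{1/2}.$$

The quantity $\mathbb E\|\bar w_k\|^2$ is the trace of the Fisher information about $\mu_k$. It equals $n$ under full observation, and it equals $r$ for $r$ independent exact linear measurements. Thus quadratic measurements gain at most a logarithm over linear ones on average.

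The proof writes $w_k$ as the image of a uniform point on a low-dimensional sphere. A large $\bar w_k$ would allow that point to be located, which the following lemma rules out.

Let $L\ge2r+2$ and $\ell:=L-1-r\ge L/2$. Let $\mathbb S$ be the unit sphere of $\mathbb R^L$. For a map $F:\mathbb R^L\to\mathbb R^r$ of degree at most two, let $J$ be its Jacobian on $\mathbb S$. That is, $J(a)^2$ is the Gram determinant of $a,\nabla F_1(a),\dots,\nabla F_r(a)$. Define
$$\bar J:=\max_{\mathbb S}J,\qquad \mathcal Z_y:=\{a\in\mathbb S:F(a)=y,\ J(a)>0\}.$$

A *probe* consists of a uniformly random set $S$ of $\ell$ coordinates and an independent uniform point $u$ of the unit ball in $\mathbb R^\ell$. It *hits* $\mathcal Z_y$ if $u\in\pi_S(\mathcal Z_y)$, where $\pi_S$ is the coordinate projection. Probes test whether $\mathcal Z_y$ is large through polynomial conditions, which will let us handle adaptively chosen $F$.

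Draw $a$ uniformly from $\mathbb S$, together with $2^{9L}$ independent probes. We call this draw *good for $F$* if $J(a)\ge e^{-L}\bar J>0$ and some probe hits $\mathcal Z_{F(a)}$.

**Lemma 1.** Suppose $\bar J>0$, and let $\delta:=2^{-28}$.

(a) $\mathbb P(\text{not good})\lesssim\sqrt L\,e^{-L/(8r)}$.

(b) For all measurable $\mathcal Y\subseteq\mathbb R^r$ and $g:\mathbb R^r\to\mathbb R^L$,
$$\mathbb P\big(\text{good},\ F(a)\in\mathcal Y,\ \|a-g(F(a))\|\le\delta\big)\le e^{-L}\,\mathbb P(F(a)\in\mathcal Y).$$

Lemma 1, Theorem 4 and Theorem 1(b) are proved in Appendices A.4, A.5 and A.6.

## 6. Conclusion

For methods built on Bellman targets, reusing each transition $r$ times leaves the rate $\epsilon^{-1}$ unchanged and divides the dimension factor by $\min\{r,n\}$, up to a logarithm. The gap to model-based control is unavoidable at low reuse, and split regression closes it at $r=n$.

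Two points remain open. We have not removed the factor $\log 2r$. For $r\ge2$, the lower bound does not cover exact methods that change the value function after every single evaluation. The constants and the powers of $n$ in the conditions on $\epsilon$ and $T$ have not been optimized.

## Appendix A. Proofs

### A.1 Auxiliary results

Besides the area and coarea formulas and the theorems of Sard, Lusin and Tietze, we use the following facts.

**(F1)** A polynomial $f$ of degree $k$ in standard Gaussian variables satisfies $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$ (Poincaré). It also satisfies $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for $q\ge2$ (hypercontractivity).

**(F2)** For i.i.d. centered $X_1,\dots,X_M$ and $q\ge2$,
$$\Big\|\sum_iX_i\Big\|_{L^q}\lesssim\sqrt{qM}\,\|X_1\|_{L^2}+qM^{1/q}\|X_1\|_{L^q},$$
with an absolute constant [Pinelis (1994)].

**(F3)** A square system of $q$ quadratic equations and any number of linear ones has at most $2^q$ nondegenerate solutions (Bézout).

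**(F4)** Consider an existential formula over the reals with $L$ quantified and $p$ free variables, built from $s$ polynomials of degree at most $D\ge2$. It is equivalent to a Boolean combination of sign conditions on polynomials whose number and degrees are at most $(sD)^{\mathcal O(Lp)}$ [Renegar (1992)].

**(F5)** For $s\ge p\ge2$, any $s$ polynomials of degree at most $D$ on $\mathbb R^p$ realize at most $(50Ds/p)^p$ sign patterns [Matoušek (2002), Theorem 6.2.1].

### A.2 Proof of Theorem 2

Let $s:=\lceil n/r\rceil$, $\Phi:=P^{1/2}\Theta$ and $H^{(j)}:=\Phi^\top\Pi_j\Phi$, so that $\sum_jH^{(j)}=\Theta^\top P\Theta$. Assumption 1 gives $I\lesssim\Phi\Phi^\top\lesssim I$. Hence $H^{(j)}$ has rank $s_j$, and its nonzero eigenvalues are at least some $\lambda\gtrsim1$. The projections $U_j$ onto the ranges of the $H^{(j)}$ satisfy
$$\sum_jU_j\preceq\lambda^{-1}\Phi^\top\Phi\lesssim I.\tag{4}$$

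Let $(z,w)$ and $(z',w')$ be two independent transitions, with targets $Y_j$ and $Y_j'$. Put $\tilde Y_j:=Y_j-Y_j'$. The gradient of $Y_j$ in $(z,w)$ is $2[\Theta\;\;I]^\top P^{1/2}\Pi_jP^{1/2}x^+$. Since the $\Pi_j$ are mutually orthogonal, for all real $b_j$,
$$\Big\|\sum_jb_j\nabla\tilde Y_j\Big\|^2\lesssim\sum_jb_j^2(Y_j+Y_j').\tag{5}$$
As $\mathbb EY_j\lesssim s$, (F1) gives $\|Y_j\|_{L^4}\lesssim s$ and $\|\tilde Y_j\|_{L^4}\lesssim\sqrt s$.

By (3) and the Gaussian identity $\mathrm{Cov}(z^\top Hz,zz^\top)=2H$, the error $D_j:=\hat H^{(j)}-H^{(j)}$ is centered. Each of its entries has variance $\lesssim s/M$. Using $M\ge n^5$,
$$\sum_j\mathbb E\|D_j\|^2\lesssim\frac{n^3}{M}\le\frac n{\sqrt{rM}}.\tag{6}$$

*Step 1: linearizing the truncation.* Let $W_j$ project onto the $d-s_j$ discarded eigenvectors of $\hat H^{(j)}$, and let $U_j^\perp:=I-U_j$. Weyl's inequality gives $\|\hat H^{(j)}W_j\|\le\|D_j\|$, and so $\|H^{(j)}W_j\|\le2\|D_j\|$. It follows that
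$$\|W_jH^{(j)}W_j\|\le4\|D_j\|^2/\lambda,\qquad\|W_j-U_j^\perp\|=\|U_jW_j\|\le2\|D_j\|/\lambda .$$
The equality holds because $W_j$ and $U_j^\perp$ have the same rank. The discarded part $W_j\hat H^{(j)}W_j$ is therefore within $8\|D_j\|^2/\lambda$ of $U_j^\perp D_jU_j^\perp$. By (6), it remains to bound
$$\Lambda:=\sum_j\big(D_j-U_j^\perp D_jU_j^\perp\big).$$

*Step 2: variance in one direction.* Fix a unit vector $a$, and put $a_j:=U_ja$. By (4), for all real $b_j$,
$$\sum_j\|a_j\|^2\lesssim1,\qquad\Big\|\sum_jb_ja_j\Big\|^2\lesssim\sum_jb_j^2\|a_j\|^2.\tag{7}$$
Let $q_j(z):=2(a^\top z)(a_j^\top z)-(a_j^\top z)^2$, so that $\|q_j\|_{L^4}\lesssim\|a_j\|$. Then $a^\top\Lambda a$ is the centered average of $M$ independent copies of
$$X:=\tfrac14\sum_j\tilde Y_j\big(q_j(z)-q_j(z')\big).$$
By symmetry, $\mathrm{Var}X\le\mathrm{Var}X_1$, where $X_1:=\sum_j\tilde Y_jq_j(z)$. With $X_2:=\sum_j\tilde Y_j\,a_j^\top z$, we have
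$$\nabla X_1=\sum_jq_j\nabla\tilde Y_j+2\sum_j\tilde Y_j\big((a-a_j)^\top z\big)a_j+2X_2\,a,$$
$$\nabla X_2=\sum_j(a_j^\top z)\nabla\tilde Y_j+\sum_j\tilde Y_ja_j .$$
Here $a$ and $a_j$ are placed in the $z$ coordinates. By (5), (7) and Cauchy–Schwarz, each of the four sums has mean square $\lesssim s\sum_j\|a_j\|^2\lesssim s$.

The polynomial $X_2$ is odd, hence centered, so Poincaré's inequality gives $\mathbb EX_2^2\lesssim s$. A second application gives $\mathrm{Var}X_1\lesssim s$.

*Step 3: all directions.* The polynomial $X$ has degree four. With $q=2n\ge d$, (F1) and (F2) yield
$$\|a^\top\Lambda a\|_{L^q}\lesssim\sqrt{s/M}\,\big(\sqrt q+q^3M^{1/q-1/2}\big)\lesssim\sqrt{sn/M}.$$
The last step uses $M^{1/q-1/2}\le n^{5/q-5/2}\lesssim n^{-5/2}$. A $1/4$-net of the unit sphere with at most $9^d$ points now gives
$$\mathbb E\|\Lambda\|\lesssim9^{d/q}\sqrt{sn/M}\lesssim n/\sqrt{rM}.\qquad\blacksquare$$

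### A.3 Proof of Theorem 3

We use relative error bounds in the manner of Lincoln and Rantzer (2006). Let $H^*:=\mathrm{diag}(Q,R)+\Theta^\top P^*\Theta$. Since $\Theta^\top P^*\Theta\preceq\kappa^3\mathrm{diag}(Q,R)$,
$$\Theta^\top P^*\Theta\preceq(2\gamma-1)H^*,\qquad I\preceq H^*.$$

Call iteration $i$ successful if $\|\hat H(P_i)-\Theta^\top P_i\Theta\|\le(1-\gamma)\gamma^i$. Suppose that $\pm(P_i-P^*)\preceq\gamma^iP^*$, which holds at $i=0$. Success then gives
$$\pm(H_i-H^*)\preceq\big((2\gamma-1)+(1-\gamma)\big)\gamma^iH^*=\gamma^{i+1}H^*.\tag{8}$$
In particular $H_i\succ0$. The matrices $P_{i+1}$ and $P^*$ are the Schur complements of $H_i$ and $H^*$. The Schur complement is monotone and positively homogeneous, so $\pm(P_{i+1}-P^*)\preceq\gamma^{i+1}P^*$.

As long as the iterations succeed, $P_i$ meets the hypothesis of Theorem 2. Also $M_i\ge n\gamma^{-i_*}\ge n^5$. By Markov's inequality, the probability of a failure is
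$$\lesssim\sum_{i\le i_*}\frac{n\gamma^{-i}}{\sqrt{rM_i}}\le c^{-1/2}\sum_{i\le i_*}\gamma^{(i_*-i)/2}\lesssim c^{-1/2}.$$
This is at most $0.01$ for large $c$.

If all iterations succeed, (8) gives $\|\hat K-K^*\|\lesssim\gamma^{i_*}\le c^{-1/2}$. For large $c$,
$$A_{\hat K}^\top P^*A_{\hat K}=P^*-Q-\hat K^\top R\hat K+(\hat K-K^*)^\top G(\hat K-K^*)\preceq\Big(1-\frac1{2\kappa}\Big)P^*.$$
Thus $\hat K\in\mathcal S$ and $\|\Sigma_{\hat K}\|\le2\kappa^2$. By (1), the cost gap is $\lesssim m\gamma^{2i_*}\le\epsilon/c$, which is at most $\epsilon$ for large $c$.

Summing the geometric sequence gives $N=2\sum_iM_i\lesssim n^2m/(r\epsilon)$. Finally, $T=r(i_*+1)\lesssim r\log(2/\epsilon)$. $\blacksquare$

### A.4 Proof of Lemma 1

*Step 1: a volume bound.* Let $\mathcal Z$ be the set of common zeros of $q$ quadratics at which their gradients are independent. It is a manifold, say of dimension $k\le L$. Let $\pi$ be the projection onto the first $L$ coordinates.

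By Cauchy–Binet, the Jacobian of $\pi|_{\mathcal Z}$ is at most the sum of the absolute Jacobians of the $\binom Lk$ coordinate projections to $\mathbb R^k$. By (F3), each of these has at most $2^q$ regular preimages over any point. For any ball $\mathbb B\subset\mathbb R^L$ of radius $\tau$, the area formula gives
$$\int_{\mathcal Z\cap\pi^{-1}(\mathbb B)}\mathrm{Jac}(\pi|_{\mathcal Z})\le2^{L+q}\omega_k\tau^k.\tag{9}$$

Let $v(y)$ be the $\ell$-dimensional volume of $\mathcal Z_y$, and let $\alpha(y)$ be the probability that one probe hits $\mathcal Z_y$. Apply the same count with $q=r+1$, and note that projections do not increase volume. This gives
$$\mathrm{vol}_\ell(\mathcal Z_y\cap\mathbb B)\le4^L\omega_\ell\tau^\ell,\qquad\omega_\ell\,\alpha(y)\le v(y)\le4^L\omega_\ell\,\alpha(y).\tag{10}$$

*Step 2: the image is small.* We select points from the fibers, as in the quantitative Sard theory of Yomdin (1983). Let $b$ be a regular value of the map
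$$\mathbb S\times\mathbb R^{r+1}\to\mathbb R^L,\qquad(a,\lambda)\mapsto\lambda_0a+\sum_i\lambda_i\nabla F_i(a).$$
Its preimage $\mathcal Z$ is an $r$-dimensional manifold defined by $L+1$ quadratics with independent gradients.

Let $y\in F(\mathbb S)$ be a regular value of $F|_{\mathbb S}$. A maximizer of $b^\top a$ on the fiber over $y$ satisfies the Lagrange condition, so $y\in F(\pi\mathcal Z)$. Sard's theorem, the area formula and (9) give
$$\mathrm{vol}_rF(\mathbb S)\le\bar J\int_{\mathcal Z}\mathrm{Jac}(\pi|_{\mathcal Z})\le8^L\omega_r\bar J.\tag{11}$$

*Step 3: the Jacobian is rarely small.* Let $a_0$ maximize $J$. Write $a=a_0\cos\phi+a_1\sin\phi$, where $a_1$ is a uniform unit vector orthogonal to $a_0$. The independent angle $\phi\in[0,\pi]$ has density $\lesssim\sqrt L$.

For fixed $a_1$, the function $J^2$ is a trigonometric polynomial in $\phi$ of degree at most $2r+2\le4r$. Factoring it gives at most $8r$ complex roots $\beta_j$, with
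$$\frac{\bar J^2}{J(a)^2}=\prod_j\frac{|1-\beta_j|}{|e^{\mathrm i\phi}-\beta_j|}\le\prod_j\Big(1+\frac2{|e^{\mathrm i\phi}-\beta_j|}\Big).$$
Pad the product to $8r$ factors with ones. By the arithmetic–geometric mean inequality, $(\bar J/J)^{1/(8r)}$ is at most the average of the square roots of the factors. Each square root has integral $\lesssim1$ over $\phi$. Markov's inequality then gives
$$\mathbb P\big(J(a)<e^{-L}\bar J\big)\lesssim\sqrt L\,e^{-L/(8r)}.\tag{12}$$

*Step 4: conclusion.* The coarea formula reads
$$\mathbb E[\psi(a)\mathbf 1_{J>0}]=\frac1{|\mathbb S|}\int\!\!\int_{\mathcal Z_y}\frac{\psi}{J}\,d\mathrm{vol}_\ell\,dy .$$
Put $M_0:=2^{9L}$, and note that $\alpha(1-\alpha)^{M_0}\le1/M_0$. A product of two unit balls lies in a ball of radius $\sqrt2$, so $\omega_\ell\omega_r\le2^L\omega_{L-1}\le2^L|\mathbb S|$. With (10) and (11),
$$\mathbb P\big(J\ge e^{-L}\bar J,\ \text{no hit}\big)\le\frac{e^L}{\bar J|\mathbb S|}\int_{F(\mathbb S)}(1-\alpha)^{M_0}v\,dy\le\frac{(64e)^L}{M_0}\le e^{-L}.$$
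Together with (12), this proves (a).

For (b), some probe hits $\mathcal Z_y$ with probability at most $M_0\alpha(y)$. By (10), the probability in (b) is at most
$$\frac{e^L}{\bar J|\mathbb S|}\int_{\mathcal Y}M_0\alpha\,4^L\omega_\ell\delta^\ell\,dy\le(4e)^LM_0\,\delta^{L/2}\int_{\mathcal Y}\frac{v(y)}{\bar J|\mathbb S|}\,dy .$$
The prefactor equals $(e/8)^L\le e^{-L}$. By the coarea formula, the last integral is at most $\mathbb P(F(a)\in\mathcal Y)$. $\blacksquare$

### A.5 Proof of Theorem 4

Let $e_k:=\bar w_k/\|\bar w_k\|$, or a fixed unit vector if $\bar w_k=0$. Put $\zeta_k:=e_k^\top w_k$. Jensen's inequality gives $\mathbb E\|\bar w_k\|^2\le\mathbb E(\zeta_k)_+^2$.

Set $b_0:=4/\delta^2$. We have $\zeta_k\le\|w_k\|$ and $\mathbb E(\|w_k\|^2-2n)_+\lesssim1$. Integrating the tail therefore gives
$$\mathbb E\|\bar w_k\|^2\lesssim r+\sum_{L=2r+2}^n\mathbb P\big(\zeta_k\ge\sqrt{b_0L}\big).\tag{13}$$
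Fix $L$ in this range.

*Step 1: reduction to a sphere.* By appending zero polynomials, assume that each transition has exactly $r$ answers. Denote their noise by $\sigma\nu_k$, with $\nu_k\sim\mathcal N(0,I_r)$.

Independently for each $k$, draw a standard Gaussian matrix $\Omega_k\in\mathbb R^{(n+r)\times L}$, a uniform point $a_k\in\mathbb S$, and $2^{9L}$ probes. Set
$$[w_k;\nu_k]:=\Omega_ka_k .$$
This has the required distribution. For $L=2$, it is the Gaussian rotation used, for example, by Kane (2011).

We can write $\Omega_k^\top[e_k;0]=\zeta_ka_k+\chi_k$. Given $a_k$ and all pairs $(w_l,\nu_l)$, the vector $\chi_k$ is standard Gaussian on $a_k^\perp$. Thus $\|\chi_k\|\le2\sqrt L$ with conditional probability at least $3/4$.

Let $g_k$ be the normalization of $\Omega_k^\top[e_k;0]$. If $\|\chi_k\|\le2\sqrt L$ and $\zeta_k\ge\sqrt{b_0L}$, the angle between $g_k$ and $a_k$ is at most $\delta$. Hence
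$$\mathbb P\big(\zeta_k\ge\sqrt{b_0L}\big)\le\tfrac43\,\mathbb P(\|a_k-g_k\|\le\delta).\tag{14}$$

*Step 2: good draws cannot be located.* Let $\theta\in\mathbb R^{Tp}$ list the coefficients of $V_1,\dots,V_T$, where $p=\binom{n+2}2\le3n^2$. Let $\hat\theta$ be the realized list, which ranges over a finite set.

For fixed $\theta$, let $F_{k,\theta}(a)$ be the $r$ answers of transition $k$ when $[w_k;\nu_k]=\Omega_ka$. This map has degree at most two in $a$. It also has $\bar J>0$ almost surely. Indeed, the answers have a rank-$r$ derivative in $(w_k,\nu_k)$ because $\sigma>0$, and the restriction of $\Omega_k$ to $a^\perp$ is Gaussian and independent of $\Omega_ka$.

Let $\mathcal B_{k,\theta}$ be the event that the $k$th draw is not good for $F_{k,\theta}$.

Condition on $\Omega_k$ and on all variables with index $l\ne k$. The entire run is then a function of the answers $y\in\mathbb R^r$ of transition $k$. In particular, $\hat\theta=\theta(y)$ and $g_k=g(y)$.

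By induction over the sweeps, these answers equal $y$ exactly when $F_{k,\theta(y)}(a_k)=y$. With $\mathcal Y_\theta:=\{y:\theta(y)=\theta\}$, it follows that
$$\{\hat\theta=\theta\}=\{F_{k,\theta}(a_k)\in\mathcal Y_\theta\}.$$
Summing Lemma 1(b) over these disjoint events gives
$$\mathbb P(\|a_k-g_k\|\le\delta)\le e^{-L}+\mathbb P(\mathcal B_{k,\hat\theta}).\tag{15}$$

*Step 3: adaptivity spoils few draws.* For fixed $\theta$, Lemma 1(a) gives
$$\mathbb P(\mathcal B_{k,\theta})\lesssim p_L:=\min\{1,\sqrt L\,e^{-L/(8r)}\}.$$
If $r=1$, the polynomial applied to transition $k$ is determined by the other transitions. The same bound then holds for $\mathcal B_{k,\hat\theta}$.

Otherwise $N\ge n^9T$. Fix all draws and regard $\mathcal B_{k,\theta}$ as a condition on $\theta$. It is a Boolean combination of the condition $J(a_k)^2>0$ and the following existential formulas:

- some $a\in\mathbb S$ has $J(a)^2>e^{2L}J(a_k)^2$;
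- for a given probe $(S,u)$, some $a\in\mathbb S$ has $F_{k,\theta}(a)=F_{k,\theta}(a_k)$, $J(a)^2>0$ and $\pi_Sa=u$.

Each formula has $L\le n$ quantified variables and at most $rp\le3n^3$ free variables. It involves $\mathcal O(n)$ polynomials of degree $\mathcal O(n)$.

By (F4), the vector $(\mathbf 1_{\mathcal B_{k,\theta}})_{k\le N}$ is determined by the signs of $Ne^{\mathcal O(n^5)}$ polynomials in $\theta$ of degree $e^{\mathcal O(n^5)}$. By (F5), it takes at most $e^\Xi$ values, where
$$\Xi\lesssim Tn^2\big(n^5+\log(N/T)\big)\lesssim N/n^2 .$$
The draws are independent across $k$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\max_\theta\sum_k\rho_k\big(\mathbf 1_{\mathcal B_{k,\theta}}-\mathbb P(\mathcal B_{k,\theta})\big)\le2\Big(2\,\Xi\sum_k\rho_k^2\Big)^{1/2}.$$
Since $\sum_k\rho_k\le(N\sum_k\rho_k^2)^{1/2}$, in both cases
$$\sum_k\rho_k\,\mathbb P(\mathcal B_{k,\hat\theta})\lesssim\Big(p_L+\frac1n\Big)\Big(N\sum_k\rho_k^2\Big)^{1/2}.\tag{16}$$

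Combining (13)–(16) with $\sum_Lp_L\lesssim r\log2r$ proves the theorem. $\blacksquare$

### A.6 Proof of Theorem 1(b)

*Step 1: from control to estimation.* We use the perturbation of Simchowitz and Foster (2020),
$$A_\Delta=A-\Delta K^*,\qquad B_\Delta=B+\Delta,\qquad\Delta\in[-h,h]^{n\times m}.$$
Here $nmh^2=c_4\epsilon$, and $c_4$ is fixed below. The symbols $K^*,P^*,A_*,G$ refer to the unperturbed system. We write $K_\Delta,P_\Delta,G_\Delta$ for the optimal quantities of the perturbed one. The data satisfy
$$x_k^+=\Theta z_k+\Delta\eta_k+w_k,\qquad\eta_k:=u_k-K^*x_k,\qquad\mathbb E\|\eta_k\|^4\lesssim m^2 .$$

In the perturbed system, $K^*$ still has closed loop $A_*$ and value matrix $P^*$, while $E_{K^*}=\Delta^\top P^*A_*$. By (2), $\|P^*-P_\Delta\|\lesssim\|\Delta\|^2$. Moreover,
$$G_\Delta(K_\Delta-K^*)=-\Delta^\top P^*A_*+B_\Delta^\top(P^*-P_\Delta)A_* .$$
For $\|\Delta\|\le1$, we have $G_\Delta\succeq I$ and $\|G_\Delta-G\|\lesssim\|\Delta\|$. Therefore
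$$\|G(K_\Delta-K^*)+\Delta^\top P^*A_*\|_F\lesssim\sqrt m\,\|\Delta\|^2.\tag{17}$$

Define $\hat\Delta$ by $\hat\Delta^\top=-G(\hat K-K^*)(P^*A_*)^{-1}$, with entries then clipped to $[-h,h]$. Suppose $c_4\ge1$ and $c_4^2m\epsilon\le1$. When the method succeeds, (1) and (17) give $\|\hat\Delta-\Delta\|_F^2\le c_5\epsilon$, where $c_5\ge1$ depends only on $\kappa$.

Fix $c_4=100c_5$, take $c_1$ small enough, and set $c_3=\sqrt{(1+\kappa)c_4}$. All perturbed systems then lie in the ball of the theorem. For every $\Delta$,
$$\mathbb E\|\hat\Delta-\Delta\|_F^2\le c_5\epsilon+0.01\cdot4nmh^2=nmh^2/20 .$$

From now on, draw $\Delta$ from the density $\varpi(\Delta)=\prod_{i,j}h^{-1}\cos^2(\pi\Delta_{ij}/2h)$. It satisfies $\mathbb E\|\nabla\log\varpi\|_F^2=\pi^2nm/h^2$.

*Step 2: passing to a regular method.* The method and $\hat\Delta$ consist of $T+1$ measurable maps of the history. By the theorems of Lusin and Tietze, each map can be replaced by a bounded continuous one that agrees with it on the original run, outside an event of arbitrarily small probability. The two runs coincide outside the union of these events.

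Next, add $\mathcal N(0,\sigma^2)$ noise to each answer and round the coefficients of each $V_t$ to $\sigma\mathbb Z$. By continuity, the output converges pointwise as $\sigma\to0$. After clipping, the loss is bounded. Hence there is a regular method, with the same index sets, such that
$$\mathbb E\|\hat\Delta-\Delta\|_F^2\le nmh^2/19.\tag{18}$$

*Step 3: the van Trees argument.* Let $W:=\nabla\log\varpi(\Delta)+\sum_kw_k\eta_k^\top$ be the score of the full data. Integration by parts in $\Delta$ gives $\mathbb E\langle\hat\Delta-\Delta,W\rangle=nm$.

Let $\mathcal G$ be generated by $\Delta$, the $z_k$, the seed and the answers. Put $\bar w_k:=\mathbb E[w_k\mid\mathcal G]$. Given $\mathcal G$, all polynomials are fixed and the likelihood of the answers factorizes over $k$. The $w_k$ are therefore conditionally independent, so for $k\neq l$,
$$\mathbb E[(\eta_k^\top\eta_l)\,\bar w_k^\top\bar w_l]=\mathbb E[(\eta_k^\top\eta_l)\,w_k^\top w_l]=0 .$$
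The cross terms with $\nabla\log\varpi$ vanish as well. Thus
$$\mathbb E\big\|\mathbb E[W\mid\mathcal G]\big\|_F^2=\frac{\pi^2nm}{h^2}+\mathcal J,\qquad\mathcal J:=\sum_k\mathbb E\big[\|\eta_k\|^2\|\bar w_k\|^2\big].$$
Since $\hat\Delta-\Delta$ is $\mathcal G$-measurable, Cauchy–Schwarz and (18) give
$$\mathcal J\ge(19-\pi^2)\frac{nm}{h^2}\gtrsim\frac{n^2m^2}{\epsilon}.\tag{19}$$

*Step 4: two bounds on $\mathcal J$.* Jensen's inequality gives $\mathcal J\lesssim Nnm$. With (19), this yields $N\gtrsim nm/\epsilon$, which settles the case $r>n$. It also shows that $T\le c_2/(n^9\epsilon)$ implies $N\ge n^9T$ when $c_2$ is small.

For $r\le n$, condition on $\Delta$, the $z_k$ and the seed, and apply Theorem 4 with $\rho_k=\|\eta_k\|^2$. This gives
$$\mathcal J\lesssim r\log(2r)\,\mathbb E\Big(N\sum_k\|\eta_k\|^4\Big)^{1/2}\lesssim Nm\,r\log2r .$$
Comparing with (19), we obtain $N\gtrsim n^2m/(\epsilon\,r\log2r)$. $\blacksquare$
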